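# Predict, Correct, Interpolate: The Sample Complexity of Learning Stable Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to learn a stable classifier when the unstable feature is not annotated, is hidden by an arbitrary nonlinear map, and shows itself only through differences among $n$ training environments. Suppose the true model is one of $N$ candidates and the unstable feature takes $M$ values. With random environments, order $M^{1/(n-1)}\log N$ examples suffice. Below this order, however the environments differ, there are problems on which no learner does noticeably better than chance. A full annotation is therefore worth $\Theta(\log M)$ environments. We also treat arbitrary discrete or continuous features. For every known joint law of the unstable feature, the environment and the label, the minimax error with $m$ examples is an explicit functional $\Phi(\log N/m)$, up to constants that do not depend on $n$ or on any dimension. When this law is unknown, the best possible guarantee for large $N$ is $\Phi^{2/3}$. All upper bounds are attained by a variant of Predict then Interpolate that estimates the oracle interpolation directly.

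## 1. Introduction

A classifier can be protected from a spurious correlation by balancing the groups that the spurious feature defines, or by minimizing the worst risk over them (Sagawa et al., 2020). Both remedies need that feature to be annotated on the training examples.

Predict then Interpolate (PI; Bao et al., 2021) replaces annotations with environments. It splits each environment according to the mistakes of a classifier trained on another one. Under conditional independence, some interpolation of the pieces removes the correlation of the unstable feature. Bao et al. regard the coefficients of this oracle interpolation as inaccessible and minimize the worst risk over all interpolations instead. They point out that the resulting classifier need not be stable.

Their work leaves a basic question open: *when can environments replace annotations, and at what cost in data?* The existing theory that we know of either assumes linear mixing or works with unlimited data. It cannot say how the number of environments trades against the number of examples.

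In this work we answer the question with matching upper and lower bounds. Our algorithm, Predict, Correct, Interpolate (PCI), has three steps. First, it predicts the environment and the label from the input. Next, it regresses the label on the predicted differences between environments, using the predictor's held-out mistakes to keep the stable feature out of this regression. Finally, it turns the fit into interpolation weights.

We prove three theorems.

- For every collection of environments satisfying an overlap condition, a penalized Lipschitz regression gives the minimax error up to constants (Theorem 1).
- If the learner is not told how the unstable feature behaves in the environments, the optimal guarantee is this error raised to the power $2/3$ (Theorem 2).
- For a feature with $M$ values, the sample complexity at fixed accuracy is $\Theta(M^{1/(n-1)}\log N)$ (Theorem 3).

The lower bounds hold in the conditionally independent model of Bao et al. The upper bounds do not need conditional independence.

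## 2. Related work

**Removing annotated biases:** Reweighting the data until a known nuisance is independent of the label is studied by Makar et al. (2022) and Puli et al. (2022). We target the same distribution without observing the nuisance.

**Inferring groups:** Many methods build groups from a reference classifier (Liu et al., 2021; Creager et al., 2021; Bao et al., 2022; Pezeshki et al., 2024). Available guarantees assume that the reference classifier depends only on the spurious feature (Chen et al., 2022b), or that the inferred groups are already close to the true ones (Wang et al., 2026). The idea of extracting features by predicting the environment appears in Hyvärinen & Morioka (2016). Wu et al. (2024) use $P(e\mid x,y)$ to define groups, as we do.

**Counting environments:** In linear models, invariant risk minimization needs a number of environments linear in the spurious dimension (Arjovsky et al., 2019; Rosenfeld et al., 2021). Covariance information reduces this number to a logarithm or to two (Chen et al., 2022a; Wang et al., 2022). Zhou et al. (2026) give finite-sample rates in a linear Gaussian model. For nonlinear mixing, Kong et al. (2022), Li et al. (2023) and Shrestha & Fu (2025) prove identifiability from population distributions, and Li et al. already count environment–label pairs. Our bounds are finite-sample, allow nonlinear mixing, and apply to every learner.

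**Techniques:** Measuring an unknown decoder by the size of a finite class is standard in reinforcement learning (Amortila et al., 2024). Our correction is a one-step correction, as in Chernozhukov et al. (2018) and Foster & Syrgkanis (2023). Balakrishnan et al. (2023) prove that such corrections are optimal for certain scalar functionals. Our lower bounds combine a second-moment form of soft covering (Wyner, 1975; Cuff, 2013) with the modulus viewpoint of Donoho & Liu (1991).

## 3. Method

We observe $m$ i.i.d. triples $(X,E,Y)$, with environment $E\in\{1,\dots,n\}$, $n\ge2$, and label $Y\in\{-1,1\}$. The unstable feature $U=u(X)$ is an unknown function of the input. Environments differ only in the joint law of $U$ and $Y$:
$$E\perp X\mid (U,Y).$$
A *model* is such a distribution together with its decoder $u$. Its *structure* is the law of $(U,E,Y)$. All spaces are standard Borel. Define
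$$q=\mathbb E[Y\mid X],\qquad a=\mathbb E[Y\mid U],\qquad \tau_{e,y}=n\,P(E=e\mid X,Y=y).$$
We call $\tau\in\mathbb R^{2n}$ the *contrast*. By assumption it is a function of $U$. For each label its entries average to one, so it lies in an affine space of dimension $D=2(n-1)$. We use the inner product $\langle v,w\rangle=\frac1{2n}\sum_{e,y}v_{e,y}w_{e,y}$ and its norm.

**Overlap:** Fix $B\ge3$. In every model, the entries of $\tau$ and the label odds given $U$ lie in $[1/B,B]$, and the label odds given $X$ lie in $[B^{-3},B^3]$. The constants $c,C>0$ depend only on $B$ and may change from line to line.

**Target:** The oracle distribution is $dP^*=dP/(1+Ya)$. Under $P^*$ the label is uniform and independent of $U$, and the law of $X$ given $(U,Y)$ is unchanged. The oracle classifier is
$$f^*=\mathbb E^*[Y\mid X]=q\ominus a,\qquad\text{where } q\ominus a=\frac{q-a}{1-qa}.$$
We measure $\mathrm{err}(f)=\mathbb E(f-f^*)^2$. Up to constants, this is the excess squared loss on $P^*$.

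A model is *factorized* if $X$ also determines a stable feature $S$ with $S\perp(U,E)\mid Y$ and $X\perp(E,Y)\mid(S,U)$. This is the conditional independence setting of Bao et al. (2021), with the two features hidden inside $X$. In this case $f^*$ is the stable classifier, that is, the posterior mean of $Y$ given $S$ under equal class priors.

**Minimax error:** The learner receives a list of at most $N$ models that contains the truth. Here $\log N$ plays the role of the size of a network. For a class $\mathcal M$ of models, let
$$\mathfrak E(\mathcal M;m,N)=\sup_{\text{lists in }\mathcal M}\ \inf_{\text{learners}}\ \max_{\text{models in the list}}\ \mathbb E\,\mathrm{err}(\hat f).$$

### 3.1 Algorithm

We start from Proposition 1 of Bao et al. (2021). Suppose the classifier of environment $i$ predicts by sampling from its true conditional. Among its mistakes on environment $j$, the conditional probability of label $y$ is then proportional to $\tau_{j,y}\tau_{i,-y}$. The stable feature has cancelled. Cross-environment mistakes thus measure part of the contrast, and we will use all of it.

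If $a$ is close to a function $g(\tau)$, which we call a *link*, then regressing $Y$ on $\tau$ recovers the oracle weights. However, the error of an estimate $\hat\tau$ may depend on the stable feature. The regression can exploit this leak, and reweighting would then remove stable signal. Stage 2 cancels the leak to first order.

Let $\mathcal C_\kappa$ be the set of functions $\mathbb R^{2n}\to[-1,1]$ with $\kappa$-Lipschitz gradient. The algorithm takes $\kappa\ge1$, a penalty $0<\lambda\le1/\kappa$, and a finite set of links $\mathcal G\subset\mathcal C_\kappa$.

**Stage 1:** On half of the data, fit a predictor of $(E,Y)$ from $X$ that respects the overlap bounds on $q$ and $\tau$. This gives $\hat q$ and $\hat\tau$.

**Stage 2:** On the other half, record the predictor's mistakes
$$\zeta_{e,y}=\frac{2\cdot\mathbf 1\{Y=y\}}{1+y\hat q}\,\big(n\mathbf 1\{E=e\}-\hat\tau_{e,y}\big).$$
Choose $\hat g\in\mathcal G$ to minimize the empirical mean of
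$$\ell_g=(Y-g(\hat\tau))^2+[\psi_g]+2\lambda\|\nabla g(\hat\tau)\|^2,\qquad \psi_g=-2\big(\hat q-g(\hat\tau)\big)\langle\nabla g(\hat\tau),\zeta\rangle .$$
The brackets denote clipping to $[-C_1/\lambda,C_1/\lambda]$, with $C_1$ the constant in (3) below.

**Stage 3:** Let $\hat a$ be $\hat g(\hat\tau)$, clipped to the range that overlap allows for $a$. Interpolate the groups $\{\hat\tau=t,\,Y=y\}$ by giving each example the weight $1/(1+Y\hat a)$. Output the plug-in classifier of this interpolation, $\hat f=\hat q\ominus\hat a$.

### 3.2 A toy example

Take two equally likely environments $e=\pm1$ and a uniform label. Let $S,U\in\{-1,1\}$ be independent noisy copies of $Y$ with
$$\mathbb E_e[SY]=\tfrac12,\qquad \mathbb E_e[UY]=\tfrac12+e\Delta,\qquad 0<\Delta\le\tfrac14 .$$
The unstable correlation is positive in both environments and differs between them, which is the situation PI was designed for. Yet PI with argmax predictions and log loss returns a coin flip, even with unlimited data (Appendix A). One of its two classifiers relies on $S$, and splitting by that classifier's mistakes reverses the stable correlation too.

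The contrasts depend only on $U$. They are $\tau_{e,y}(u)=1+e\Delta uy/(1+uy/2)$, two points at distance $8\Delta/3$. The link that sends $\tau(u)$ to $u/2$ gives the stable classifier exactly.

**Remark 1:** On the inputs with $S=-U$, we have $q=0$ for both values of $S$. Only the contrast tells these two kinds of input apart. Our lower bounds exploit this ambiguity.

### 3.3 Theoretical analysis

All proofs are in Appendix B. We begin with a guarantee that treats Stage 1 as a black box.

**Proposition 1.** *Let $\hat\rho=\mathbb E[(\hat q-q)^2+\|\hat\tau-\tau\|^2]$ be the error of Stage 1. Conditionally on Stage 1,*
$$\mathbb E\,\mathrm{err}(\hat f)\le C\Big(\min_{g\in\mathcal G}\big\{\mathbb E(g(\tau)-a)^2+\lambda\,\mathbb E\|\nabla g(\hat\tau)\|^2\big\}+\kappa\hat\rho+\frac{\log|\mathcal G|}{\lambda m}\Big).$$
*Given a list of $N\ge2$ models containing the truth, least squares in Stage 1 achieves $\mathbb E\hat\rho\le C\log N/m$.*

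To describe the optimal error, we attach to each structure the functional
$$\Phi(\rho)=\rho+\inf_{g:\mathbb R^{2n}\to[-1,1]}\Big\{\mathbb E\big(g(\tau)-a\big)^2+\rho\,\mathrm{Lip}(g)^2\Big\}.$$
It is small when values of $U$ that relate differently to the label also have different contrasts. Below, $N_0$ is an absolute constant.

**Theorem 1.** *Fix any structure, and let $\mathcal M$ consist of all models with that structure. For all $m\ge1$ and $N\ge N_0$,*
$$c\min\{1,\Phi(\log N/m)\}\le\mathfrak E(\mathcal M;m,N)\le C\min\{1,\Phi(\log N/m)\}.$$
*The lower bound holds already for factorized models.*

The theorem needs no assumption on the dimension of $U$, the number of environments, or their diversity. The lower bound comes from optimal transport. If no Lipschitz link fits well, we can pair values of $U$ that have nearby contrasts but different $a$. We then offset the difference in $a$ with the stable feature.

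In Theorem 1 the learner knows the structure and can use the best link in place of Stage 2. Having to learn the link changes the exponent.

**Theorem 2.** *Let $0<\rho\le\varepsilon^{3/2}\le1$, and let $\mathcal M$ consist of all models with $\Phi(\rho)\le2\varepsilon^{3/2}$.*

*(a) There is $m_0=m_0(n,B,\varepsilon,\rho)$ such that PCI, tuned without knowledge of the structure, has expected error at most $C\varepsilon$ on $\mathcal M$ whenever $m\ge\rho^{-1}\log N+m_0$.*

*(b) If $N\ge N_0$ and $m\le c\rho^{-1}\log N$, then $\mathfrak E(\mathcal M;m,N)\ge c\varepsilon$. This holds for a list of factorized models that has only two structures.*

For example, suppose $a$ is a $(1/\gamma)$-Lipschitz function of the contrast, with $\gamma\le1$. Then root mean squared error $\alpha$ can be reached with $O(\log N/(\gamma^2\alpha^2))$ examples if the link is known. If it is unknown and $N$ is large, the sample complexity is $\Theta(\log N/(\gamma^2\alpha^3))$.

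## 4. Results

We now apply the analysis to an unstable feature with $M\ge2$ values and law $\mu$. Fix a gap $0<\gamma\le1/2$. We call the environments *random* if the $M$ vectors $\tau(u)$ are independent and uniform over the valid contrasts with entries in $[1-\gamma,1+\gamma]$.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$ and $N\ge N_0$.*

*(a) For any $\mu$, random environments have the following property with probability at least $1-\delta$. For every true model with these contrasts, and every list of $N$ models with $M$-valued features that contains it, PCI has expected error at most $\varepsilon$ once*
$$m\ge \frac{C\log N}{\gamma^2\varepsilon}\Big(\frac{M}{\varepsilon\delta}\Big)^{1/(n-1)}.$$

*(b) Let $\mu$ be uniform and $\delta M\ge1$. Take any contrasts that satisfy overlap and $\|\tau(u)-\mathbf 1\|\le\gamma$. There is a list of $N$ factorized models with these contrasts for which the following holds. If*
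$$m\le c\,\gamma^{-2}(\delta M)^{1/(n-1)}\log N,$$
*then every learner has, on some model in the list, expected accuracy at most $\frac12+\frac14(\delta+N^{-1/4})$ in the test environment that reverses the unstable correlation. The stable classifier has accuracy $\frac34$ there.*

*(c) Let $\mu$ be uniform, fix any function $a(u)$ satisfying overlap, and draw random environments. If $m\le\gamma^{-2}M^{1/(n-1)}\log N$, then the minimax error for the resulting structure is at least $c\,\mathrm{Var}(a)$ on average over the draw.*

***How many environments is an annotation worth?*** A learner that observes $U$ reaches error $\varepsilon$ with $O(\log N/\varepsilon)$ examples (Appendix B.1). At fixed accuracy and gap, Theorem 3 shows that the annotation saves a factor $\Theta(M^{1/(n-1)})$. Two random environments always suffice, at a cost linear in $M$. With $1+\log_2M$ of them the cost is a constant factor. No choice of $o(\log M)$ environments achieves this in the worst case.

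***How many unknown attributes can be removed?*** Suppose $U$ consists of $d$ binary attributes, so $M=2^d$, and the budget is $m=d^k\log N$ for a fixed $k>0$. The transition from chance to oracle performance occurs at
$$n=(1+o(1))\,\frac{d}{k\log_2d}.$$

***How different must the environments be?*** The sample complexity scales as $\gamma^{-2}$. This agrees with the observation of Bao et al. (2021) that accuracy improves as the gap between two environments grows.

## 5. Conclusion

The oracle interpolation can be estimated from environments alone, and we have determined the optimal rates for doing so. These results have limits. They assume binary labels, overlap, and a list that contains the truth. The lower bounds are worst-case over lists, so special classes such as linear mixing can be easier. The term $m_0$ in Theorem 2 is the cost of a nonparametric fit and can be very large. We make no claim about running time.

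## Appendix A. A toy example

Let $\theta=\frac12$ and $\theta'=\frac12+\Delta$. The Bayes classifier is $U$ in environment $+1$ and $S$ in environment $-1$. In the four groups of PI, the pair $(\mathbb E[SY],\mathbb E[UY])$ equals
$$(\theta,1),\quad(\theta,-1),\quad(1,\theta'),\quad(-1,\theta').$$
Mix these groups with weights $\frac{1-\theta'}4,\frac{1+\theta'}4,\frac{1-\theta}4,\frac{1+\theta}4$. Both moments vanish. Each group is invariant under negating $(S,U,Y)$, so $\mathbb E[Y]=\mathbb E[SUY]=0$ as well.

Under this mixture, $Y$ is therefore uniform and independent of $(S,U)$, and $(S,U)$ has full support. Every classifier other than the coin flip has log loss above $\log2$ on the mixture, hence on some group. The coin flip has loss $\log 2$ on every group, so it is the unique minimax solution.

## Appendix B. Theoretical analysis

### B.1 Proof of Proposition 1

Splitting the sample changes only constants, so we write $m$ for the size of each half.

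We use a standard inequality. Let $(L_g)_{g\in\mathcal G}$ be functions of one example with $|L_g|\le1/(2s)$. Suppose the empirical mean of $L_{\hat g}$ over $m$ examples is at most zero. Then, with inner expectations over a fresh example,
$$\mathbb E\big[\mathbb EL_{\hat g}-s\,\mathbb EL_{\hat g}^2\big]\le\frac{\log|\mathcal G|}{sm}.\tag{1}$$
Indeed, $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{s(\mathbb EL_g-L_g)}\le e^{s^2\mathbb EL_g^2}$. Multiply over the examples, sum over $g$, and apply Jensen's inequality.

**Stage 1.** Select the candidate $(q',\tau')$ minimizing the empirical mean of
$$(Y-q')^2+\tfrac1n\textstyle\sum_e(\tau'_{e,Y})^2-2\tau'_{E,Y}.$$
Let $L$ be its loss minus the loss of the truth, and let $\rho'=\mathbb E[(q'-q)^2+\|\tau'-\tau\|^2]$. Overlap gives $|L|\le C$, $\mathbb EL\ge c\rho'$ and $\mathbb EL^2\le C\rho'$. Applying (1) with a small constant $s$ gives $\mathbb E\hat\rho\le C\log N/m$.

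If $U$ is annotated, the same argument applies to the loss $(Y-q'(X))^2+(Y-a'(U))^2+\mathbf 1\{u'(X)\ne U\}$. It gives error $C\log N/m$, as stated in Section 4.

**Bias of the corrected loss.** Write $R_g=\mathbb E(g(\tau)-a)^2$ and $G_g=\mathbb E\|\nabla g(\hat\tau)\|^2$. For a unit vector $v$ and $t>0$, Taylor's theorem gives $2\ge g(x+tv)-g(x-tv)\ge2t\langle\nabla g(x),v\rangle-\kappa t^2$. Hence $\|\nabla g\|^2\le2\kappa$.

Fix $X$ and let $F(t)=1-2qg(t)+g(t)^2=\mathbb E[(Y-g(t))^2\mid X]$. Its gradient $-2(q-g)\nabla g$ is $8\kappa$-Lipschitz. Also
$$\mathbb E[\zeta_{e,y}\mid X]=\frac{1+yq}{1+y\hat q}\,(\tau-\hat\tau)_{e,y}.$$
It follows that $\mathbb E[\psi_g\mid X]$ differs from $\langle\nabla F(\hat\tau),\tau-\hat\tau\rangle$ by at most $C\sqrt\kappa\,|q-\hat q|\,\|\tau-\hat\tau\|$. Since $g(\tau)$ is a function of $U$, we have $\mathbb EF(\tau)=\mathbb E(Y-a)^2+R_g$. Expanding $F$ around $\hat\tau$ gives
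$$\big|\mathbb E[(Y-g(\hat\tau))^2+\psi_g]-\mathbb E(Y-a)^2-R_g\big|\le C\kappa\hat\rho.\tag{2}$$

For any $v$ that depends only on $X$,
$$\langle v,\zeta\rangle=\frac{v_{E,Y}-\frac1n\sum_ev_{e,Y}\hat\tau_{e,Y}}{1+Y\hat q}.$$
Each term in the numerator has conditional second moment at most $2B\|v\|^2$. So there is $C_1=C_1(B)$ with
$$\mathbb E\psi_g^2\le C_1G_g.\tag{3}$$
Clipping therefore changes $\mathbb E\psi_g$ by at most $\lambda G_g$.

**Stage 2.** Fix $g_0\in\mathcal G$ and let $L_g=\ell_g-\ell_{g_0}$. Then $|L_g|\le C/\lambda$, and (2) and (3) give
$$\mathbb EL_g\ge R_g+\lambda G_g-R_{g_0}-3\lambda G_{g_0}-C\kappa\hat\rho,$$
$$\mathbb EL_g^2\le C\,(R_g+R_{g_0}+\kappa\hat\rho+G_g+G_{g_0}).$$
The second line uses $\lambda\kappa\le1$ and $\mathbb E(g(\hat\tau)-a)^2\le2R_g+4\kappa\hat\rho$. Apply (1) with $s=c\lambda$ and $c$ small. The terms $R_{\hat g}$ and $G_{\hat g}$ in $s\,\mathbb EL_{\hat g}^2$ are absorbed, leaving
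$$\mathbb ER_{\hat g}\le C\Big(R_{g_0}+\lambda G_{g_0}+\kappa\hat\rho+\frac{\log|\mathcal G|}{\lambda m}\Big).$$
Finally, $\mathbb E(\hat a-a)^2\le2R_{\hat g}+4\kappa\hat\rho$, and $\ominus$ is $C$-Lipschitz on the overlap range. ∎

### B.2 Hiding a latent variable

Write $Z=(S,U)$ and $W=(E,Y)$. Consider one or two laws $P_j$ of $(V,Z,W)$ such that $V\perp W\mid Z$ and the law of $(V,W)$ does not depend on $j$. We call $V$ a *view*. Its cost is
$$\chi^2=\max_j\ \mathbb E_j\sum_w\frac{(P_j(w\mid Z)-P(w\mid V))^2}{P(w\mid V)}.$$

Let $X=(V,\xi,\xi')$, where $\xi,\xi'$ are independent and uniform on $[0,1)$. Choose a measurable $\Gamma_j$ such that $\Gamma_j(v,\xi)$ has law $P_j(\cdot\mid V=v)$. For $k=1,\dots,K$, model $(j,k)$ decodes
$$Z=\Gamma_j(V,\ \xi+k\xi'\bmod1)$$
and draws $W$ from $P_j(\cdot\mid Z)$. In this model $(Z,W)$ has its law under $P_j$, and $X\perp W\mid Z$. Let $\mathbb E_0$ refer to the null distribution, in which $W$ is drawn from $P(\cdot\mid V)$.

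**Lemma 1.** *Let $X_0$ be a fresh input, with view $V_0$ and latent value $Z_0$. Let $H$ be a function of $X_0$, the $m$ training examples and the learner's randomness, with $|H|\le\bar H(V_0)$. Let $|\beta(V_0,Z_0)|\le1$. Then for each $j$,*
$$\Big|\frac1K\sum_k\mathbb E_{j,k}[H\beta]-\mathbb E_0\big[H\,\mathbb E_j[\beta\mid V_0]\big]\Big|\le\eta\,\mathbb E\bar H(V_0),\qquad\eta=\big(e^{m\chi^2}/K\big)^{1/2}.$$

*Proof.* Let $Z_i^k$ be the decoding of $X_i$ in model $(j,k)$, and let
$$\Lambda_k=\prod_{i=1}^m\frac{P_j(W_i\mid Z_i^k)}{P(W_i\mid V_i)}.$$
Then $\mathbb E_{j,k}[H\beta]=\mathbb E_0[H\Lambda_k\beta(V_0,Z_0^k)]$.

The variables $\xi+k\xi'\bmod1$ are uniform and pairwise independent. Under the null, condition on all views and on $W_1,\dots,W_m$. The variables $\Lambda_k\beta(V_0,Z_0^k)$ are then pairwise independent. Their mean is $\mathbb E_j[\beta\mid V_0]$, because $\mathbb E_j[P_j(w\mid Z)\mid V]=P(w\mid V)$. Moreover $\mathbb E_0[\Lambda_k^2\mid V_0]\le(1+\chi^2)^m$. So, given $V_0$, their average differs from this mean by at most $\eta$ in $L^2$. Multiply by $\bar H(V_0)$ and integrate. ∎

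We take $K=N$ when there is one law and $K=\lfloor N/2\rfloor$ when there are two. If $m\chi^2\le\frac12\log K$, then $\eta\le K^{-1/4}$. We choose $N_0$ so that this is at most $1/8$.

Two of our constructions use the same stable feature. Given a structure, let $S$ have density $(1+sy)/(2s_0)$ on $[-s_0,s_0]$ given $Y=y$, independently of $(U,E)$. Then $f^*=S=q\ominus a$, so we may identify $Z$ with $(q,U)$. Given $U$, the density of $S$ is $(1+sa)/(2s_0)$. A change of variables shows that $q$ has density
$$p_a(q)=\frac{(1-a^2)^2}{2s_0(1-qa)^3}\,\mathbf 1\{|q\ominus a|\le s_0\}.\tag{4}$$
Also
$$P(e,y\mid Z)=\frac{(1+yq)\,\tau_{e,y}(U)}{2n}.\tag{5}$$

### B.3 Proof of Theorem 1

Let $\rho=\log N/m$ and $\Phi_0=\Phi(\rho)-\rho$. Taking $g=0$ shows $\Phi_0\le1$.

**Upper bound.** Run Stage 1 and output $\hat q\ominus g(\hat\tau)$ for a nearly optimal link $g$. The error is at most $C\big(\hat\rho+\mathbb E(g(\tau)-a)^2+\mathrm{Lip}(g)^2\hat\rho\big)$, and it never exceeds $4$. Take expectations.

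**A family of views.** Take $s_0=(B^2-1)/(B^2+1)$, so that overlap holds. By (4), $p_a\ge c_0$ on $[-\frac12,\frac12]$ for some $c_0=c_0(B)>0$.

Let $(q,U)$ and $(q',U')$ be any exchangeable pair in which $q$ is uniform on $[-\frac12,\frac12]$ and independent of $U$, and $U$ has its prescribed law. Fix $t\le c_0$. With probability $t$, draw this pair, set $Z=(q,U)$, and let $V$ list the two entries in random order. Otherwise draw $Z$ from the remaining part of its law and set $V=Z$. By (5) and overlap,
$$\chi^2\le Ct\,\mathbb E\big[(q-q')^2+\|\tau(U)-\tau(U')\|^2\big].\tag{6}$$

When $V$ lists a pair, write $f^*=\bar f(V)+d(V)\beta$. Here $\bar f\pm d$ are the two possible values of $f^*$, and $\beta$ is a fair sign given $V$. Set $d=\beta=0$ if the two values coincide or if $V=Z$.

Projecting a learner's output onto the interval with endpoints $\bar f\pm d$ only reduces its error. Call the result $\tilde f$, and apply Lemma 1 to $H=(\tilde f-\bar f)d$, with $\bar H=d^2$. If $m\chi^2\le\frac12\log N$, the error averaged over the list is at least
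$$(1-2\eta)\,\mathbb Ed^2\ \ge\ \tfrac t8\,\mathbb E\big(q\ominus a(U)-q'\ominus a(U')\big)^2.\tag{7}$$

First take $U'=U$, $q'=-q$ and $t=c\min\{1,\rho\}$. Then (6) and (7) give error at least $c\min\{1,\rho\}$. It remains to prove a lower bound of $c\Phi_0$ when $\Phi_0>0$.

**Choosing the pair.** Let $\kappa=\Phi_0/(2\rho)$. Over couplings of two copies $z=(\tau,a)$ and $z'=(\tau',a')$, let $T$ be the maximum of
$$\mathbb E\big[(a-a')^2-\kappa\|\tau-\tau'\|^2\big].$$
The cost is continuous and symmetric, and the support is compact. Kantorovich duality (Villani, 2009, Theorem 5.10), after averaging the two potentials, gives a function $\varphi$ on the support with $2\mathbb E\varphi=T$ and
$$(a-a')^2\le\kappa\|\tau-\tau'\|^2+\varphi(z)+\varphi(z').$$
Taking $z=z'$ shows $\varphi\ge0$. Define
$$g(x)=\inf_{z'}\big\{a'+\sqrt{\varphi(z')}+\sqrt\kappa\,\|x-\tau'\|\big\},$$
clipped to $[-1,1]$. This function is $\sqrt\kappa$-Lipschitz, and the preceding inequality gives $|g(\tau)-a|\le\sqrt{\varphi(z)}$. Hence $\Phi_0\le T/2+\kappa\rho$, which means $T\ge\Phi_0$.

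Symmetrize an optimal coupling, and lift it to $(U,U')$ using the conditional law of $U$ given $z$. With $A=\mathbb E(a-a')^2$, we have $A\ge\Phi_0$ and $\mathbb E\|\tau-\tau'\|^2\le A/\kappa$.

Take $q'=q$, independent of $(U,U')$, and $t=c\Phi_0/A$. By (6), $\chi^2\le2Cc\rho$, which is at most $\rho/2$ for small $c$. For $|q|\le\frac12$,
$$|q\ominus a-q\ominus a'|=\frac{(1-q^2)\,|a-a'|}{(1-qa)(1-qa')}\ge\frac{|a-a'|}3 .$$
So (7) is at least $tA/72=c\Phi_0/72$. ∎

### B.4 Proof of Theorem 2

**(a)** We use the regularization theorem of Lasry & Lions (1986) in the following form. An $L$-Lipschitz function from a Hilbert space to $[-1,1]$ is within uniform distance $CL^2/\kappa$ of a $[-1,1]$-valued function with $\kappa$-Lipschitz gradient. The constant is absolute.

Set $\kappa=\varepsilon/\rho\ge1$ and $\lambda=\rho\le1/\kappa$. Let $\mathcal G\subset\mathcal C_\kappa$ be a finite $\sqrt\varepsilon$-net of $\mathcal C_\kappa$ in the uniform norm on $[0,B]^{2n}$. One exists by the Arzelà–Ascoli theorem.

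Since $\Phi(\rho)\le2\varepsilon^{3/2}$, some link has squared error at most $2\varepsilon^{3/2}$ and Lipschitz constant $L$ with $L^2\le2\varepsilon^{3/2}/\rho$. Then $L^2/\kappa\le2\sqrt\varepsilon$, so some $g\in\mathcal G$ has $R_g\le C\varepsilon$.

The other terms in Proposition 1 are also $O(\varepsilon)$. We have $\lambda G_g\le2\lambda\kappa=2\varepsilon$ and $\kappa\,\mathbb E\hat\rho\le C\varepsilon$. The last term is at most $\varepsilon$ when $m\ge m_0:=\log|\mathcal G|/(\rho\varepsilon)$.

**(b) Two structures.** Let $\gamma^2=\rho/\varepsilon^{3/2}\le1$. Let $J=\lceil J_0/\sqrt\varepsilon\rceil$ for a large absolute constant $J_0$, and let $h=1/(10J)$. Choose $\nu_e\in\{-1,0,1\}$ with sum zero and at most one zero entry. Take $U$ uniform on $[-1,1]$, and for $\sigma=\pm1$ define
$$\tau_{e,y}(u)=1+\tfrac12\gamma\nu_e\,yu,\qquad a_\sigma(u)=\sigma h\cos(\pi Ju).$$
We have $\|\tau(u)-\tau(u')\|\ge0.4\gamma|u-u'|$, and $a_\sigma$ is $(\pi/10)$-Lipschitz. So $a_\sigma$ is a $(1/\gamma)$-Lipschitz function of $\tau$, and this function extends to $\mathbb R^{2n}$. Both structures therefore satisfy $\Phi(\rho)\le\rho+\rho/\gamma^2\le2\varepsilon^{3/2}$. Use the stable feature (4) with $s_0=\frac12$. Overlap holds.

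**A common view.** Divide $[-1,1]$ into $J$ intervals of length $2/J$. Each is one period of the cosine, and the cosine is even about its midpoint. Under structure $\sigma$, given $Z=(q,u)$, let $V$ reveal $(q,u)$ with probability
$$\min\{p_{a_+(u)}(q),\,p_{a_-(u)}(q)\}\big/\,p_{a_\sigma(u)}(q).$$
Otherwise $V$ is *hidden* and shows only $q$ and the interval $I$ that contains $u$.

By (5), the revealed part of the law of $(V,W)$ does not depend on $\sigma$. The hidden part of $(q,u)$ has density
$$\tfrac12\big(p_{a_\sigma(u)}(q)-p_{-a_\sigma(u)}(q)\big)_+ .$$
Fix $q$. Shifting $u$ by half a period shows that the integral of this density over $I$ is the same for both $\sigma$. The density is also even about the midpoint of $I$, while (5) is affine in $u$. So the law of $W$ given a hidden view is (5) evaluated at the midpoint, for both $\sigma$. Thus $(V,W)$ has the same law under both structures.

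In (4), changing $a$ to $-a$ changes the density and the endpoints of its support by $O(|a|)$. Hence $V$ is hidden with probability at most $Ch$. On that event, $\tau(u)$ is within $\gamma/J$ of its value at the midpoint. Therefore
$$\chi^2\le Ch\gamma^2/J^2\le C\gamma^2\varepsilon^{3/2}=C\rho,$$
and $m\chi^2\le\frac12\log K$ under the hypothesis of (b).

**The error.** On a revealed view we have $|q|\le\frac12$, and the two structures have targets $f^*_\sigma=q\ominus a_\sigma(u)$. Half their distance is
$$d=\frac{|a_+(u)|\,(1-q^2)}{1-q^2a_+(u)^2}\ge\tfrac34|a_+(u)|.$$
Set $d=0$ on hidden views. Then $\mathbb Ed^2\ge\frac9{16}h^2(\frac12-Ch)\ge h^2/8$ when $J_0$ is large.

Project the learner's output onto the interval between the two targets, and call the result $\tilde f$. Let $H_\sigma=(\tilde f-f^*_\sigma)^2$ on revealed views and $H_\sigma=0$ otherwise. Then $H_\sigma\le4d^2$ and $\frac12(H_++H_-)\ge d^2$. Lemma 1 with $\beta=1$ shows that the error averaged over the list is at least $(1-4\eta)\,\mathbb Ed^2\ge h^2/16\ge c\varepsilon$. ∎

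### B.5 Proof of Theorem 3

**(a)** Every central section of the unit cube has volume at least one (Vaaler, 1979). So the set from which $\tau(u)$ is drawn has $D$-dimensional Euclidean volume at least $(2\gamma)^D$. A ball of radius $r$ in our norm has Euclidean radius $r\sqrt{2n}$. Its $D$-dimensional volume is at most $\big(r\sqrt{2n}\sqrt{2\pi e/D}\big)^D\le(6r)^D$. Hence two independent contrasts are within $r$ of each other with probability at most $(3r/\gamma)^D$.

Call a value *isolated* if its contrast is at distance more than $r$ from all the others. Set
$$r=\frac\gamma3\Big(\frac{c_1\varepsilon\delta}M\Big)^{1/D}$$
for a small constant $c_1$. By a union bound and Markov's inequality, with probability at least $1-\delta$ the values that are not isolated have $\mu$-mass at most $c_1\varepsilon$.

Fix a smooth $b:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. For each model in the list, use its own contrasts and its own $a$ to define
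$$g(x)=\sum_{u\text{ isolated}}a(u)\,b\big(\|x-\tau(u)\|/r\big).$$
The summands have disjoint supports. Each has Hessian of operator norm at most $C/r^2$, in any dimension. So these links form a set $\mathcal G\subset\mathcal C_\kappa$ with $\kappa=C/r^2$ and $|\mathcal G|\le N$. Take $\lambda=1/\kappa$.

The link of the true model has $R_g\le4c_1\varepsilon$. Its gradient vanishes at $\hat\tau$ whenever $U$ is isolated and $\|\hat\tau-\tau\|<r/4$. Hence $\lambda G_g\le2(c_1\varepsilon+16\hat\rho/r^2)$. Proposition 1 now gives
$$\mathbb E\,\mathrm{err}(\hat f)\le C\Big(c_1\varepsilon+\frac{\log N}{mr^2}\Big).$$
Since $2/D=1/(n-1)$, this is at most $\varepsilon$ under the stated condition.

**(b)** Let $r=4\gamma(\delta M)^{-1/D}$. Choose a maximal matching of values whose contrasts are within $r$ of each other. The unmatched contrasts are pairwise more than $r$ apart and lie in a $D$-dimensional ball of radius $\gamma$. If $r\le2\gamma$, comparing volumes shows that there are at most $(1+2\gamma/r)^D\le\delta M$ of them. If $r>2\gamma$, there is at most one, and $1\le\delta M$.

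Choose signs $A(u)$ that are opposite on each matched pair. With $S\in\{-1,1\}$, define the training and test laws
$$P(s,u,y)=\frac{(1+\frac12sy)(1+\frac12A(u)y)}{4M},\qquad Q(s,u,y)=\frac{(1+\frac12sy)(1-\frac12A(u)y)}{4M}.$$
In training, draw $E$ according to the given contrasts. At test time, keep the law of $X$ given $(S,U)$. The stable classifier predicts $S$ and has accuracy $\frac34$ under $Q$.

If $U$ is matched and $S=-A(U)$, let $V$ show only the matched pair. Otherwise let $V=Z$. Given a view of the first kind, $q=0$ and the two members of the pair are equally likely, so $S$ is a fair sign. By (5), $\chi^2\le Br^2$. The hypothesis on $m$ thus gives $\eta\le N^{-1/4}$.

For any prediction $\hat y(X)\in[-1,1]$, summing over $y$ gives
$$\mathbb E_Q[Y\hat y]=\tfrac43\,\mathbb E_P\big[\hat y\,S\,\mathbf 1\{S=-A(U)\}\big].$$
The event $S=-A(U)$ has probability $\frac38$ given any value of $U$. Unmatched values therefore contribute at most $\delta/2$ to the right side. By Lemma 1 with $\beta=S$, matched values contribute at most $\eta/2$ on average over the list. The average accuracy $\frac12(1+\mathbb E_Q[Y\hat y])$ is at most $\frac12+\frac14(\delta+\eta)$.

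**(c)** Construct the matching of part (b) with $\delta=\frac12$, greedily in order of increasing distance. Then $r^2\le32\gamma^2M^{-1/(n-1)}$, and at least half of the values are matched. Let $U'$ be the partner of $U$, with $U'=U$ if $U$ is unmatched.

The contrasts are i.i.d., so the law of the matching is invariant under permutations of the values. For a uniformly random pair of distinct values, the mean of $(a(u)-a(u'))^2$ is at least $2\mathrm{Var}(a)$. Averaged over the environments, $\mathbb E(a(U)-a(U'))^2$ is therefore at least $\mathrm{Var}(a)$.

For any link $g$, the triangle inequality gives
$$\mathbb E(a(U)-a(U'))^2\le6\,\mathbb E(g(\tau)-a)^2+3\,\mathrm{Lip}(g)^2r^2.$$
The hypothesis on $m$ means $\rho=\log N/m\ge r^2/32$. Hence $\Phi(\rho)-\rho$ is at least $\mathrm{Var}(a)/192$ on average. This quantity never exceeds one, so Theorem 1 completes the proof. ∎
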